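\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Restless Bump in a Static Scene:\\
Oscillations and Chaos in a Continuous Attractor Neural Network without Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network with symmetric connections and a constant input is usually expected to come to rest. We ask whether this holds for the standard solvable continuous attractor neural network (CANN) on $\RR^d$, which has Gaussian connections, a quadratic firing rate and instantaneous divisive normalization. It fails at every inhibition strength $0<k<k_c$. We first determine, up to a rescaling of time, all velocity fields that arbitrarily weak static stimuli can approximately impose on the bump in a bounded ball, when the stimuli may take both signs. They are exactly the limits of fields of the form $\nabla f+g\nabla H$. Thus every smooth planar field can be approximated together with its derivatives, and every continuous field in any dimension can be approximated uniformly. We then allow only finite sums of Gaussian stimuli with positive strengths. Suitable sums, with arbitrarily small peak value though not small total power, produce a stable limit cycle in the one-dimensional network and a Lorenz attractor in the two-dimensional network. These motions are slow and of small amplitude, and they persist under small changes of the stimulus. Hence the driven network has no Lyapunov function in general.
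\end{abstract}

\section{Introduction}

In the attractor picture of neural computation, a stimulus poses a question and the resting state of the network is the answer. This picture presumes that the network does come to rest. When the connections are symmetric and each neuron responds monotonically to its own input, a Lyapunov function provides the justification (Cohen and Grossberg, 1983; Hopfield, 1984).

Continuous attractor neural networks (CANNs) extend the picture to continuous features such as orientation and location (Amari, 1977; Ben-Yishai et al., 1995; Zhang, 1996). Their stationary states are bumps of activity that can be centered anywhere. A widely used solvable model combines Gaussian excitation with divisive normalization (Wu et al., 2008). Fung, Wong and Wu (2010) found its distortion modes and analyzed how it tracks a Gaussian stimulus. They described the family of bumps as the floor of a canyon in a locally defined energy landscape. They also remarked that no Lyapunov function is available, pointing to the asymmetry of the linearized interaction matrix.

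That asymmetry does not settle the matter. If the normalizing gain is frozen, the matrix remains asymmetric, and yet there is a Lyapunov function on positive states for every static stimulus (Section~2). Three questions therefore arise:
1) can a static stimulus keep the bump moving forever;
2) which flows along the canyon can a static stimulus produce; and
3) can the motion be chaotic?

We answer them for the unmodified model. The mechanism is a feedback through a single number. As the bump moves across the stimulus it changes the gain, and the gain changes the force that the stimulus exerts on the bump. The force and the gain read the stimulus through two different filters. We prove that, on a bounded region, the outputs of these filters can be chosen independently to any accuracy.

Persistent motion under a static input is familiar in networks that have an additional slow variable. Adaptation produces breathing and sloshing bumps (Folias and Bressloff, 2004; Park and Ermentrout, 2018). The closest study is that of Wang et al.\ (2015), who added synaptic depression to the present model and observed periodic and chaotic responses to a static input numerically. In the other direction, Rawat et al.\ (2024) proved local stability, for all inputs, of a different normalization circuit with identity recurrence. On the mathematical side, Fiedler and Pol\'a\v{c}ik (1990) showed that one nonlocal term can give a scalar reaction-diffusion equation complicated dynamics. We borrow their strategy of prescribing Taylor coefficients on a center manifold. They could choose the nonlinearity and the nonlocal term, whereas here both are fixed and only the additive input is free.

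The new results are:
1) an exact description of the limiting velocity fields produced by weak static stimuli of arbitrary sign (Theorem~1);
2) a stable oscillation of the one-dimensional network under a suitable positive sum of Gaussian stimuli (Theorem~2); and
3) a Lorenz attractor of the two-dimensional network under a stimulus of the same kind (Theorem~3).
None of them needs adaptation, depression, delay or asymmetric connections. Our statements about Lorenz attractors use a computer-assisted theorem of Capi\'nski, Turaev and Zgliczy\'nski (2018).

Section~2 introduces the model and the two filters. Section~3 treats weak inputs. Sections~4 and~5 construct the oscillation and the chaotic attractor, and Section~6 discusses the scope of the results. Supporting proofs are collected in the appendices.

\section{Dynamics of a CANN under a Static Stimulus}

The synaptic input $U(x,t)$ to the neurons with preferred stimulus $x\in\RR^d$ obeys
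\[
\tau\frac{\partial U}{\partial t}=-U+I_{\rm ext}(x)
+\frac{\rho\int J(x-x')U(x')^2dx'}{1+k\rho\int U(x')^2dx'},
\qquad
J(x)=\frac{A\,e^{-|x|^2/2a^2}}{(2\pi a^2)^{d/2}} .
\]
Here $\rho$ is the neural density and $k$ is the strength of inhibition, whose critical value is $k_c=\rho A^2/[2^{d+2}(2\pi a^2)^{d/2}]$. We use units with $\tau=a=1$, and write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\RR^d)$. Put
\[
\phi_z(x)=e^{-|x-z|^2/4},\quad \phi=\phi_0,\quad \cN=\|\phi\|^2,\quad
(Kf)(x)=\pi^{-d/2}\int e^{-|x-x'|^2/2}f(x')\,dx' ,
\]
so that $K\phi_z^2=\phi_z$. After $U$ and $I_{\rm ext}$ are multiplied by a suitable positive constant, the model becomes
\begin{equation}
\dot u=-u+I+c\,Ku^2,\qquad c=\frac{2}{\beta+\|u\|^2/\cN},\qquad \beta=\frac{k}{k_c}.
\label{model}
\end{equation}
We call $c$ the \emph{gain}. Every stimulus $I$ in this paper is a time-independent Schwartz function.

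When $I=0$, the bump $h\phi_z$ is stationary if $\beta=2h-h^2$, and its gain is $1/h$. The stable height is $h=1+\sqrt{1-\beta}$. The linearized dynamics at $h\phi_z$ is given by
\begin{equation}
\xi\mapsto -\xi+L_z\xi-\frac{h}{\cN}\ip{\phi_z}{\xi}\phi_z,
\qquad L_z\xi=2K(\phi_z\xi).
\label{lin}
\end{equation}
Its spectrum was found by Fung et al.\ (2010) and is rederived in Appendix~A. The height mode $\phi_z$ has eigenvalue $1-h$, and the $d$ position modes $\partial_i\phi_z$ have eigenvalue $0$. The rest of the spectrum lies in $[-1,-1/2]$.

\subsection*{The Two Responses of a Bump}

Write $L=L_0$. This operator is self-adjoint on $\cH=L^2(\phi\,dx)$, and the kernel of $1-L$ is spanned by the $\partial_i\phi$. Let $R$ vanish on this kernel and invert $1-L$ on its orthogonal complement in $\cH$. Applying $R$ to the constant function $1$, we define
\[
\psi=\phi\,R1,\qquad \psi_z(x)=\psi(x-z).
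\]
Then $\psi$ is an even Schwartz function, and for every $\xi\in L^2$ (Appendix~A),
\begin{equation}
\ip{\nabla_z\phi_z^2}{(1-L_z)\xi}=0,\qquad
\ip{\psi_z}{(1-L_z)\xi}=\ip{\phi_z}{\xi},\qquad
\ip{\psi_z}{\phi_z}=-\cN .
\label{adj}
\end{equation}
A small stimulus $S$ acts on the position and on the gain, respectively, through
\[
V_S(z)=\ip{S}{\phi_z^2},\qquad W_S(z)=\ip{S}{\psi_z}.
\]
On the whole space, $V_S$ determines $S$ and hence $W_S$. On a bounded region there is much more freedom.

\begin{lemma}\label{dense}
Let $B$ be a closed ball and $m\ge0$ an integer. As $S$ ranges over $C_c^\infty(\RR^d)$, the pairs $(V_S,W_S)$ are dense in $C^m(B)\times C^m(B)$, and the functions $S*\phi$ are dense in $C^m(B)$.
\end{lemma}

The reason is that $\psi$ has a wider Gaussian tail than $\phi^2$. The proof is in Appendix~B.

\subsection*{The Landscape at a Frozen Gain}

Define
\[
\cP(u,c)=H_0(u)+cH_1(u),\qquad
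H_0=\int\Big(\frac{Iu^2}{2}-\frac{u^3}{3}\Big),\qquad
H_1=\frac14\ip{u^2}{Ku^2}.
\]
Differentiation at fixed $c$ gives
\begin{equation}
D_u\cP(u,c)\,\xi=\int u\,\xi\,(-u+I+cKu^2).
\label{grad}
\end{equation}
If $c$ were constant, we would have $d\cP/dt=\int u\,\dot u^2$, and $-\cP$ would be a Lyapunov function on positive states.

\subsection*{The Reduced Dynamics}

Our state space is $E=L^{3/2}\cap C^1_b$, where $C^1_b$ denotes the bounded $C^1$ functions with bounded gradient. The recurrent input $v=u-I$ satisfies
\begin{equation}
\dot v=-v+c\,(Kv^2+2p_1v+p_2),\qquad
c=\frac{2}{p_4+(\|v\|^2+2p_3v)/\cN},
\label{vform}
\end{equation}
with the parameter
\[
p=p(\beta,I)=\big(K(I\,\cdot\,),\ KI^2,\ \ip{I}{\cdot\,},\ \beta+\|I\|^2/\cN\big)
\in\mathcal L(E)\times E\times E^*\times\RR .
\]
The operator $K$ is bounded from $L^{3/2}$ to $E$. Therefore (\ref{vform}) is a smooth ordinary differential equation in $E$ near the bumps, depending smoothly on $p$. By H\"older's inequality, $p_1$, $p_2$ and $p_3$ depend continuously on $I\in L^3$.

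The \emph{position} of a state near a bump is the solution $z$, close to the center of that bump, of
\begin{equation}
\ip{u}{\nabla_z\phi_z^2}=0 .
\label{pos}
\end{equation}
By the implicit function theorem, it is a smooth function of $(v,p)$.

We use the slow manifold and center manifold theorems (Fenichel, 1979; Henry, 1981; Bates et al., 1998). Given the spectrum of (\ref{lin}), they state the following.
\begin{itemize}
\item[(M1)] Let $0<\beta<1$ and let $B$ be a closed ball. For $p$ near $p(\beta,0)$, there is a locally invariant manifold close to the stable bumps, parametrized by the position $z$ in a neighborhood of $B$.
\item[(M2)] For $p$ near $p(1,0)$, there is a locally invariant manifold of dimension $d+1$ near $\phi$. At $p=p(1,0)$, it is tangent at $\phi$ to the span of $\phi$ and the $\partial_i\phi$.
\end{itemize}
In both cases the manifold has any prescribed finite order of smoothness, jointly in its coordinates and in $p$. It attracts nearby solutions exponentially for as long as they stay nearby. It contains all stationary states in a fixed neighborhood, and at each of them its tangent space is the spectral subspace of the eigenvalues near zero. Such manifolds need not be unique. We fix one sufficiently smooth family in each case, and our conclusions do not depend on the choice.

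\section{Motion in the Weak Input Limit}

Fix $0<k<k_c$ and a closed ball $B$ centered at the origin, of any radius. If $I$ is small in $L^2\cap L^\infty$, the position on the manifold (M1) obeys an equation $\dot z=X_I(z)$. We call a field $X\in C^m(B;\RR^d)$ \emph{$C^m$-realizable} if there are stimuli $I_n\to0$ in $L^2\cap L^\infty$ and constants $T_n>0$ such that
\[
T_nX_{I_n}\to X\quad\hbox{in }C^m(B).
\]
The stimuli may take both signs. The factor $T_n$ is a change of the unit of time.

As in fluid mechanics, a field $\nabla f+g\nabla H$ with smooth scalar functions $f,g,H$ is called a \emph{Clebsch field}.

\begin{theorem}\label{weak}
Let $d\ge1$, $m\ge0$ and $0<k<k_c$. A field is $C^m$-realizable if and only if it belongs to the closure of the Clebsch fields in $C^m(B;\RR^d)$.
\end{theorem}

The next two subsections prove the two implications. We write $g_0=\int\phi\,(\partial_1\phi)^2$.

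\subsection{The Constraint on the Velocity Field}

Let $u=\Phi(z)$ be the invariant manifold. Multiply (\ref{model}) by $\Phi\,\partial_{z_i}\Phi$, integrate, and use (\ref{grad}). This gives the exact identity
\[
GX_I=\nabla_zH_0(\Phi)+c(\Phi)\,\nabla_zH_1(\Phi),\qquad
G_{ij}=\int\Phi\,\partial_{z_i}\Phi\,\partial_{z_j}\Phi .
\]
As $I\to0$, the matrix $G$ tends to $h^3g_0\,{\rm Id}$ in $C^m(B)$. So if $T_nX_{I_n}\to X$, then also $T_nGX_{I_n}/(h^3g_0)\to X$. The latter fields have the Clebsch form with $C^{m+1}$ potentials, which can be approximated by smooth ones. This proves necessity.

\subsection{The Design of the Stimulus}

We use a fine grating with a smooth envelope $\omega\in C_c^\infty$. Let $C_N=\omega\cos(Nx_1)$ and $w=\omega^2/2$. Then
\[
(I+C_N)^2=I^2+w+2IC_N+w\cos(2Nx_1).
\]
If $F$ is a $C^1$ function supported in the support of $\omega$, one integration by parts gives
\[
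\Big|\int F\cos(Nx_1)\Big|+\big\|K\big(F\cos(Nx_1)\big)\big\|_E\le \frac{C}{N}\|F\|_{C^1}.
\]
Apply this with $F=\omega v$, $F=\omega I$ and $F=w$. It follows that $p(\beta,I+C_N)$ converges in norm, as $N\to\infty$, to the parameter of the system
\begin{equation}
\dot u=-u+I+c\,K(u^2+w),\qquad c=\frac{2}{\beta_w+\|u\|^2/\cN},\qquad
\beta_w=\beta+\frac1\cN\int w .
\label{hom}
\end{equation}
For small $I$ and $w$, the reduced fields therefore converge in $C^m(B)$ as well. It is enough to work with (\ref{hom}), in which the input $Kw$ is multiplied by the gain and the input $I$ is not.

Set $h=1+\sqrt{1-\beta_w}$ and choose
\[
I=-\frac{Kw}{h}+\delta S .
\]
At $\delta=0$ the two inputs cancel whenever $c=1/h$. Every $h\phi_z$ is then stationary, and these states make up the invariant manifold. For small $\delta$, write on the manifold
\[
u=h\phi_z+\delta u_1+O(\delta^2),\qquad c=h^{-1}+\delta c_1+O(\delta^2),\qquad
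\dot z=\delta X_1+O(\delta^2),
\]
with errors in $C^m(B)$. The terms of order $\delta$ in (\ref{hom}) are
\[
hX_1\cdot\nabla_z\phi_z=-(1-L_z)u_1+S+c_1(h^2\phi_z+Kw),\qquad
\ip{\phi_z}{u_1}=-h\cN c_1 .
\]
Project the first equation on $\psi_z$ and on $\nabla_z\phi_z^2$. Using (\ref{adj}) and $V_{Kw}=w*\phi$, we obtain $c_1=W_S/D$ and
\begin{equation}
2g_0h\,X_1=\nabla V_S+\frac{W_S}{D}\,\nabla(w*\phi),\qquad
D(z)=\cN h(h-1)-W_{Kw}(z).
\label{drift}
\end{equation}
Here $D>0$ when $w$ is small. For $w=0$, the bump simply climbs the potential $V_S$. The second term is the feedback through the gain.

Now let $f,g,H$ be given. We make four choices, in this order.
\begin{enumerate}
\item By Lemma~\ref{dense}, choose $w_1\in C_c^\infty$ with $w_1*\phi$ close to $H$ in $C^{m+1}(B)$. Take a constant $M>\|w_1\|_\infty$ and a smooth cutoff $0\le\chi\le1$ that equals $1$ on a very large ball. Then $w_2=\chi^2(M+w_1)$ has a smooth square root, and $\nabla(w_2*\phi)$ is close to $\nabla H$ in $C^m(B)$.
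\item Put $w=\epsilon w_2$, with $\epsilon>0$ as small as desired.
\item By Lemma~\ref{dense}, choose $S$ with $(V_S,W_S)$ so close to $(f,\,gD/\epsilon)$ in $C^{m+1}(B)$ that the field in (\ref{drift}) is close to $\nabla f+g\nabla(w_2*\phi)$ in $C^m(B)$.
\item Take $\delta>0$ small, and then $N$ large.
\end{enumerate}
The resulting stimulus $-Kw/h+\delta S+C_N$ is as small as desired in $L^2\cap L^\infty$. Its reduced field, multiplied by $2g_0h/\delta$, is as close as desired to $\nabla f+g\nabla H$. The realizable fields form a closed set, so Theorem~\ref{weak} is proved. \qed

\subsection{The Realizable Flows}

The condition in Theorem~\ref{weak} turns out to be mild.

\begin{corollary}\label{cor}
Let $0<k<k_c$. If $d\le2$ or $m=0$, every field in $C^m(B;\RR^d)$ is $C^m$-realizable. If $d\ge3$ and $m\ge1$, the field $(z_2z_3,-z_1z_3,0,\ldots,0)$ is not.
\end{corollary}

The proof is in Appendix~C. Hyperbolic limit cycles survive small $C^1$ perturbations. So an arbitrarily weak static stimulus can send the bump of a two-dimensional CANN around a stable closed orbit, arbitrarily close to any given smooth simple closed curve.

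For chaos we use the Shimizu--Morioka system
\begin{equation}
\zeta_1'=\zeta_2,\qquad
\zeta_2'=\zeta_1(1-\zeta_3)-\gamma_1\zeta_2,\qquad
\zeta_3'=-\gamma_2\zeta_3+\zeta_1^2 .
\label{SM}
\end{equation}
Capi\'nski et al.\ (2018, Theorem~3) proved that, for an open set of $\gamma_1,\gamma_2>0$, it has a Lorenz attractor in the sense of Afraimovich, Bykov and Shilnikov. In particular, there is a bounded trapping region in which every orbit has a positive maximal Lyapunov exponent. The attractor is transitive, with dense periodic orbits and positive topological entropy. The existence of such an attractor persists under small smooth perturbations (see their Sections 1.1 and 1.2). We fix such $\gamma_1,\gamma_2$.

The field in (\ref{SM}) is itself a Clebsch field, since it equals
\[
\nabla\Big(\zeta_1\zeta_2-\frac{\gamma_1}{2}\zeta_2^2-\frac{\gamma_2}{2}\zeta_3^2+\zeta_1^2\zeta_3\Big)
-\zeta_1\zeta_3\,\nabla(\zeta_2+2\zeta_1).
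\]
Dilations preserve this form. For $d=3$, arbitrarily weak static stimuli therefore produce Lorenz attractors of arbitrarily large spatial extent.

\section{Oscillation under Gaussian Stimuli}

The stimuli of Section~3 change sign and contain a grating. Moreover, the reduced dynamics there has dimension $d$, which leaves no room for a cycle when $d=1$ or for chaos when $d=2$. We now let the height of the bump take part in the motion. We also restrict the stimuli to finite sums of the Gaussian inputs used by Fung et al.\ (2010),
\begin{equation}
I=\sum_{j}\alpha_j\phi_{s_j},\qquad \alpha_j>0 .
\label{gauss}
\end{equation}

\begin{theorem}\label{cycle}
Let $d=1$, $0<k<k_c$ and $\varepsilon_0>0$. There is a stimulus of the form (\ref{gauss}), with $\|I\|_\infty<\varepsilon_0$, for which (\ref{model}) has a periodic orbit that is exponentially stable in $E$. Along this orbit the position is not constant, and $\|u-\phi\|_\infty<\varepsilon_0$. Such an orbit persists under small changes of $k$ and small changes of $I$ in $L^2\cap L^\infty$.
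\end{theorem}

We first treat $\beta$ as an adjustable parameter near $1$, and remove this freedom in Section~4.4. Sections 4.1, 4.2 and 4.4 apply to both $d=1$ and $d=2$.

\subsection{The Dynamics of Gain and Position}

Fix the sites $s_j$, and let the strengths $\alpha=(\alpha_j)$ be small real numbers. At $\beta=1$ and $u=\phi$, the differential of the gain is $-\ip{\phi}{\cdot}/\cN$. Hence $(c,z)$ are coordinates on the manifold (M2). We write
\[
u=\Phi(c,z),\qquad \dot c=Y(c,z),\qquad \dot z=X(c,z),\qquad P(c,z)=\cP(\Phi(c,z),c),
\]
all of which also depend on $(\beta,\alpha)$. By (\ref{grad}),
\begin{equation}
G\dot z+G_0\,\dot c=\nabla_zP,\qquad
G_{ij}=\int\Phi\,\Phi_{z_i}\Phi_{z_j},\qquad (G_0)_i=\int\Phi\,\Phi_{z_i}\Phi_c .
\label{red}
\end{equation}

At $\alpha=0$, the stationary bumps lie on the curve $\beta=1-(1-1/c)^2$. Let $\partial_S$ denote the derivative in $\alpha$ in the direction of a combination $S$ of the $\phi_{s_j}$. On this curve, for all small $z$, we have $Y=0$, $\nabla_zP=0$ and (Appendix~D.1)
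\begin{equation}
Y_\beta=\frac{c^2}{2},\qquad \partial_SY=\frac{c\,W_S(z)}{\cN},\qquad
\nabla_zP_\beta=0,\qquad \partial_S\nabla_zP=\frac{\nabla V_S(z)}{2c^2}.
\label{first}
\end{equation}
Now differentiate along the curve at $c=1$, where $d\beta/dc=0$ and $d^2\beta/dc^2=-2$. At $(c,\beta,\alpha)=(1,1,0)$, again for all small $z$, this gives
\begin{equation}
Y_c=0,\qquad Y_{cc}=Y_{c\beta}=1,\qquad \partial_SY_c=\frac{W_S(z)}{\cN},\qquad \nabla_zP_c=0 .
\label{second}
\end{equation}

\subsection{A Degenerate Stationary State}

We look for a stimulus that makes the landscape very flat at the origin, while a change of gain still tilts it. The tilt will be measured by the vector
\[
Q(S)=\int x\,\phi(x)\,(RS)(x)^2\,dx\in\RR^d .
\]
Below, $n$ is a multi-index, and for $d=2$ the vector $Q^\perp$ is $Q$ turned through a right angle.

\begin{lemma}\label{sites}
There are finitely many sites $s_j$ and a sum $S^*=\sum_j\alpha_j^*\phi_{s_j}$, with all $\alpha_j^*>0$, such that:
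\begin{itemize}
\item[(i)] the map $S\mapsto(\partial^nV_S(0),\partial^nW_S(0))_{1\le|n|\le2}$, restricted to the span of the $\phi_{s_j}$, is onto and vanishes at $S^*$;
\item[(ii)] the vector $Q=Q(S^*)$ is not zero;
\item[(iii)] $V_{S^*}'''(0)\ne0$ if $d=1$, and $D^3V_{S^*}(0)[Q,Q,Q^\perp]\ne0$ if $d=2$.
\end{itemize}
\end{lemma}

The proof is in Appendix~E. We use these sites from now on. For $\vq=(\bar c,\beta,\alpha)$, collect the Taylor coefficients
\[
\Gamma(\vq)=\Big(Y,\ Y_c,\ (\partial_z^nY,\ \partial_z^nP)_{1\le|n|\le2}\Big)\Big|_{c=\bar c,\ z=0}.
\]
The map $\Gamma$ vanishes at $(1,1,0)$, and its differential there is onto. Indeed, by (\ref{first}) and (\ref{second}), its first two components have an invertible Jacobian in $(\bar c,\beta)$. The other components have zero derivative in $(\bar c,\beta)$, and their derivative in $\alpha$ is the map in (i), up to nonzero factors. The implicit function theorem now gives a curve $\vq(\epsilon)$ through $(1,1,0)$ with
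\[
\Gamma(\vq(\epsilon))=0,\qquad \alpha(\epsilon)=\epsilon\alpha^*+O(\epsilon^2).
\]
Along this curve, at $c=\bar c$ and $z=0$, we have
\begin{equation}
\begin{gathered}
G=g_0\,{\rm Id}+O(\epsilon),\qquad
D_z^3P=\frac\epsilon2D^3V_{S^*}(0)+O(\epsilon^2),\qquad
\nabla_zY_c=O(\epsilon^2),\\
b:=\nabla_zP_c=\frac{\epsilon^2}{4}\,Q+O(\epsilon^3).
\end{gathered}
\label{coeff}
\end{equation}
The first line follows from (\ref{first}), (\ref{second}) and $\nabla W_{S^*}(0)=0$. The second line is derived in Appendix~D.2. It says that the gain does act back on the position, at second order in the stimulus.

Fix a small $\epsilon>0$ and put $\vq_0=\vq(\epsilon)$. Near $\vq_0$ the strengths are positive, $b\ne0$, and $\Gamma$ is a submersion. For such $\vq$, replace $z$ by $O^TG^{1/2}z$ and $c$ by $y=|G^{-1/2}b|\,(c-\bar c)$. Here $G$ and $b$ are evaluated at $(\bar c,0)$, and $O$ is an orthogonal matrix, smooth in $\vq$, whose first column points along $G^{-1/2}b$. We keep the letters $z,G,G_0,P$, and now write $Y$ for $\dot y$. Equation (\ref{red}) becomes
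\begin{equation}
\begin{aligned}
G\dot z+G_0\,\dot y&=\nabla_zP(0,z)+y\,e_1+O(y^2+|y||z|),\qquad G(0,0)={\rm Id},\\
\dot y&=Y(0,z)+y\,Y_y(0,0)+y\,\sigma\cdot z+O(y^2+|y||z|^2),
\end{aligned}
\label{normal}
\end{equation}
where $\sigma=\nabla_zY_y(0,0)$. Let
\[
\theta=\tfrac12\,\partial_{z_1}^2\partial_{z_d}P(0,0).
\]
As $\epsilon\to0$, the new axes tend to the directions of $Q$ and, for $d=2$, of $Q^\perp$. By (\ref{coeff}) and (iii), $\theta$ is of exact order $\epsilon$ at $\vq_0$, while $\sigma=O(\epsilon^2)$. We may thus assume that $\theta\ne0$ and, for $d=1$, that $\sigma+2\theta\ne0$.

The change of coordinates multiplies $\Gamma$ by an invertible matrix depending smoothly on $\vq$. Since $\Gamma(\vq_0)=0$, the result is still a submersion at $\vq_0$. Therefore we can give \emph{any sufficiently small values} to $Y$, $Y_y$, and the first and second $z$-derivatives of $Y$ and $P$ at the origin. The required $\vq$ can be chosen to depend continuously on these values, and to equal $\vq_0$ when they vanish.

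\subsection{The Limit Cycle}

Let $d=1$. For constants $\mu,\kappa$ and small $\delta>0$, prescribe at the origin
\[
Y=Y_y=P_z=0,\qquad P_{zz}=\mu\delta,\qquad Y_z=-\delta^2,\qquad Y_{zz}=2\kappa\delta .
\]
Put $z=\delta\zeta$ and $y=\delta^2\eta$, and let a prime denote the derivative with respect to $\delta t$. As $\delta\to0$, Taylor's formula shows that (\ref{normal}) converges, in $C^1$ on compact sets, to
\begin{equation}
\zeta'=\eta+\mu\zeta+\theta\zeta^2,\qquad
\eta'=-\zeta+\kappa\zeta^2+\sigma\zeta\eta+\varrho\,\zeta^3 .
\label{hopf}
\end{equation}
The coefficients $\theta$, $\sigma$ and $\varrho=Y_{zzz}(0,0)/6$ take their values at $\vq_0$, so they do not depend on $\mu$ or $\kappa$.

For small $\mu$, the eigenvalues of (\ref{hopf}) at the origin are complex with real part $\mu/2$. At $\mu=0$ the system is equivalent to
\[
\zeta''+\zeta=\kappa\zeta^2+(\sigma+2\theta)\,\zeta\zeta'+(\varrho-\sigma\theta)\,\zeta^3 .
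\]
Its first Lyapunov coefficient is $\kappa(\sigma+2\theta)/8$ (Guckenheimer and Holmes, 1983, Section~3.4). We choose $\kappa=-(\sigma+2\theta)$, so that the Hopf bifurcation is supercritical. For a small fixed $\mu>0$, the system (\ref{hopf}) then has a hyperbolic stable cycle along which $\zeta$ varies. This cycle persists in (\ref{normal}) for small $\delta>0$. Since the manifold (M2) is exponentially attracting, the cycle is exponentially stable in $E$.

\subsection{Arbitrary Strength of Inhibition}

So far we have a cycle for some $\beta_1$ close to $1$ and some small stimulus $I_1$ of the form (\ref{gauss}). Let $\beta=k/k_c<1$ be the given value. By taking $\epsilon$ small, we may assume that $\beta_1>\beta$. Add the faint, wide background
\[
I^{(N)}=a_N\sum_{j=1}^N\phi_{je_1},\qquad a_N>0,\qquad \|I^{(N)}\|^2=\cN(\beta_1-\beta).
\]
All the Gaussians are positive, so $a_N^2\le(\beta_1-\beta)/N$. Their sum is bounded uniformly in $N$. Hence $I^{(N)}\to0$ in $L^\infty$, and by interpolation also in $L^3$. In particular $\ip{I_1}{I^{(N)}}\to0$. It follows that
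\[
p\big(\beta,\,I_1+I^{(N)}\big)\to p(\beta_1,I_1).
\]
In the limit, the background acts only as additional inhibition.

The reduced field on (M2) depends smoothly on $p$. For large $N$, the network with the given $k$ and the stimulus $I_1+I^{(N)}$ therefore has a stable cycle, and so does every network with a nearby value of $p$. The bounds involving $\varepsilon_0$ hold if $\epsilon$ and $\delta$ are small and $N$ is large. This proves Theorem~\ref{cycle}. \qed

\section{Chaos in a Two-Dimensional CANN}

In two dimensions the gain and the position provide three slow variables.

\begin{theorem}\label{chaos}
Let $d=2$, $0<k<k_c$ and $\varepsilon_0>0$. There is a stimulus of the form (\ref{gauss}), with $\|I\|_\infty<\varepsilon_0$, for which (\ref{model}) has a Lorenz attractor on a locally invariant, exponentially attracting three-dimensional manifold. The gain and the position are coordinates on this manifold, and $\|u-\phi\|_\infty<\varepsilon_0$ on the attractor. These properties persist under small changes of $k$ and small changes of $I$ in $L^2\cap L^\infty$.
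\end{theorem}

\begin{proof}
We use the scaling by which (\ref{SM}) arises at a triple zero eigenvalue (Shilnikov et al., 1993). In (\ref{normal}), prescribe
\begin{gather*}
P(0,z)=P(0,0)-\tfrac12\gamma_2\delta\,z_2^2+O(|z|^3),\\
Y(0,z)=\delta^2z_1-\kappa z_1z_2+O(|z|^3),\qquad Y_y(0,0)=-\gamma_1\delta .
\end{gather*}
Here $\kappa\neq0$ has the sign of $\theta$, and is fixed so small that $\theta$ keeps its sign for all small $\delta\ge0$. Then $\theta\kappa$ has a positive limit as $\delta\to0$. Put
\[
z_1=\frac{\delta^{3/2}}{\sqrt{\theta\kappa}}\,\zeta_1,\qquad
y=\frac{\delta^{5/2}}{\sqrt{\theta\kappa}}\,\zeta_2,\qquad
z_2=\frac{\delta^2}{\kappa}\,\zeta_3 .
\]
For bounded $\zeta$, the second equation of (\ref{normal}) gives
\[
\dot y=\delta^2z_1-\kappa z_1z_2-\gamma_1\delta\,y+O(\delta^4).
\]
In particular $\dot y=O(\delta^{7/2})$. Also $G^{-1}={\rm Id}+O(\delta^{3/2})$, and the right-hand side of the first equation of (\ref{normal}) is $O(\delta^{5/2})$. Therefore
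\[
\dot z_1=y+O(\delta^3),\qquad
\dot z_2=-\gamma_2\delta\,z_2+\theta z_1^2+O(\delta^{7/2}).
\]
In the variables $\zeta$ and the time $\delta t$, these three equations are (\ref{SM}) with an error $O(\delta^{1/2})$. The error consists of rescaled Taylor remainders, so any fixed number of its $\zeta$-derivatives obey the same bound on compact sets. For small $\delta$, the reduced flow thus has a Lorenz attractor.

Finally, Section~4.4 uses only the persistence of the attractor under small changes of $p$. It therefore applies here, and yields the statement for the given $k$.
\end{proof}

\section{Discussion and Conclusions}

To first order in a stimulus of fixed shape, the bump of a CANN follows a gradient, as the canyon picture suggests. We have shown that the picture can fail completely beyond that order. Weak static stimuli produce exactly the limits of Clebsch fields. Positive sums of Gaussians suffice for a stable oscillation in one dimension and for robust chaos in two. In each of the last two cases there are nonconstant periodic orbits, so no function of the state can decrease strictly along all nonstationary solutions.

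The cause is visible in (\ref{grad}). The gain multiplies $H_1=\frac14\ip{u^2}{Ku^2}$, but it is controlled by a different quantity, $\|u\|^2$. Suppose that it had the form $c=F'(H_1)$ instead. Then $H_0+F(H_1)$ would have time derivative $\int u\,\dot u^2$, and no static stimulus could produce a positive nonconstant periodic solution. Whether a normalized network can oscillate therefore depends on what its inhibitory pool measures.

Many later studies replace $u^2$ by $\max(u,0)^2$. The attractors of Theorems~\ref{cycle} and~\ref{chaos} are present in that model too. A solution that is bounded for all times satisfies $u(t)=I+\int_{-\infty}^te^{s-t}c\,Ku^2\,ds$, which is positive when $I$ is. Nonnegative initial states stay nonnegative, so the two models agree on them.

The scope of the results should be kept in mind. First, they are existence theorems for specially designed stimuli. The sets of stimuli in Theorems~\ref{cycle} and~\ref{chaos} are open, but we have no estimate of their size. Second, the motions that we construct are slow, and in those two theorems they are also small. We make no claim about biological time scales. Third, the stimuli in those theorems are weak at each neuron, but their total power $\|I\|^2$ is close to $\cN(1-k/k_c)$.

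Several questions remain open. We do not know whether the one-dimensional network has a chaotic attractor under some static stimulus, or whether a unimodal stimulus can produce an oscillation. It would also be interesting to decide whether a weak static pattern can drive a bump perpetually around a ring. Lemma~\ref{dense} relies on stimuli placed outside the region that the bump visits, so the ring requires a different idea.

\section*{Appendix A: The Interaction Operator}

The operator $L$ is symmetric on $\cH$, because $\int\phi\,g\,Lf=2\ip{\phi g}{K(\phi f)}$. The Cauchy--Schwarz inequality gives
\begin{equation}
|Lf(x)|\le C\|f\|_{\cH}\Big(\int e^{-|x-x'|^2}\phi(x')\,dx'\Big)^{1/2}
=C'\|f\|_{\cH}\,e^{-|x|^2/10}.
\label{tail}
\end{equation}
Each derivative of $Lf$ obeys the same bound with a polynomial factor. Thus $L$ maps $\cH$ compactly into $E$ and into $L^2$. Both spaces embed continuously in $\cH$. So $L$ has the same nonzero eigenvalues and generalized eigenfunctions in all three spaces.

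For $t\in\RR^d$, let $f_t(x)=\phi(x)\,e^{t\cdot x-|t|^2/3}$. A Gaussian integration gives $Lf_t=2f_{t/2}$. The Taylor coefficients of $f_t$ in $t$ are $\phi$ times the Hermite polynomials for the weight $\phi^3$, and they form an orthogonal basis of $\cH$. Those of total degree $j$ have eigenvalue $2^{1-j}$. Degree $0$ gives $\phi$, and degree $1$ gives the $\partial_i\phi$.

The operator (\ref{lin}) multiplies $\phi_z$ by $1-h$ and annihilates the $\partial_i\phi_z$. On the quotient by $\phi_z$ it acts as $L_z-1$. This gives the spectrum stated in Section~2, with algebraic multiplicities.

Let $\Pi$ be the orthogonal projection of $\cH$ onto the span of the $\partial_i\phi$. Then $R=1-\Pi+LR$, so $R$ is the identity plus a compact operator on $L^2$. By parity $\Pi1=0$, and hence
\begin{equation}
\psi=\phi+\phi\,LR1 .
\label{psi}
\end{equation}
This is an even Schwartz function. The first two identities in (\ref{adj}) follow from the self-adjointness of $L$, together with $(1-L)\partial_i\phi=0$ and $(1-L)R1=1$. The third is the second with $\xi=\phi_z$.

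\section*{Appendix B: The Independence of the Two Responses}

We first prove that, for compactly supported distributions $\mu$ and $\nu$,
\begin{equation}
\mu*\phi^2+\nu*\psi=0\quad\Longrightarrow\quad\mu=\nu=0 .
\label{indep}
\end{equation}
Write $\widetilde F(\xi)=\int F(x)e^{\xi\cdot x}dx$. By (\ref{tail}) and (\ref{psi}), for real $\xi$,
\[
\widetilde\psi(\xi)=(4\pi)^{d/2}e^{|\xi|^2}+O\big(e^{5|\xi|^2/7}\big),\qquad
\widetilde{\phi^2}(\xi)=(2\pi)^{d/2}e^{|\xi|^2/2}.
\]
The functions $\widetilde\mu$ and $\widetilde\nu$ are entire and of exponential type. The relation $\widetilde\mu\,\widetilde{\phi^2}+\widetilde\nu\,\widetilde\psi=0$ therefore gives
\[
|\widetilde\nu(\xi)|\le Ce^{C|\xi|-|\xi|^2/2}
\]
for large real $\xi$. By Carlson's theorem, an entire function of one variable that has exponential type and decays exponentially along a whole line is zero (Titchmarsh, 1939, Section~5.8). Apply this to $t\mapsto\widetilde\nu(te)$ for each real unit vector $e$. We get $\nu=0$, and then $\mu=0$.

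A continuous linear functional on $C^m(B)\times C^m(B)$ defines a pair $(\mu,\nu)$ of compactly supported distributions, and is determined by that pair. If it annihilates every $(V_S,W_S)$, then $\mu*\phi^2+\nu*\psi=0$. So it vanishes, and the Hahn--Banach theorem gives the first claim of Lemma~\ref{dense}. The second claim follows in the same way, since $\mu*\phi=0$ implies $\mu=0$. \qed

That a nonlocal relation may impose no approximate local constraint is known from the fractional Laplacian (Dipierro et al., 2017), which suggested this lemma.

\section*{Appendix C: Approximation by Clebsch Fields}

We prove Corollary~\ref{cor}. For the positive statements it is enough to consider a smooth field $X$, whose components we denote by $X^i$.

\subsection*{C.1 One and Two Dimensions}

For $d=1$, every field is a gradient. For $d=2$, take $f=\int_0^{z_1}X^1(s,z_2)\,ds$, $g=X^2-\partial_2f$ and $H=z_2$.

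\subsection*{C.2 Uniform Approximation}

We use the small, rapid spirals of Nash (1954). Since gradients can be absorbed into $f$, we may add a constant vector and assume that all $X^i>0$. Given smooth $g,H$ and an index $i$, put
\[
\xi=\sqrt{2X^i/N}\,\cos(Nz_i),\qquad \eta=\sqrt{2X^i/N}\,\sin(Nz_i).
\]
Then $\frac12(\xi\nabla\eta-\eta\nabla\xi)=X^ie_i$, and so
\[
(g+\xi)\nabla(H+\eta)-\nabla\Big(g\eta+\frac{\xi\eta}2\Big)
=g\nabla H+X^ie_i+\xi\nabla H-\eta\nabla g .
\]
The last two terms are uniformly $O(N^{-1/2})$. Thus a Clebsch field plus $X^ie_i$ is a uniform limit of Clebsch fields. Starting from zero and repeating this for $i=1,\ldots,d$ approximates $X$.

\subsection*{C.3 The Obstruction in Higher Dimensions}

Zeros of the curl are a known obstacle to exact Clebsch representations (Graham and Henyey, 2000). Here we need a version that is stable under approximation. By restricting to the first three coordinates and components, we may take $d=3$. The curl of $(z_2z_3,-z_1z_3,0)$ is $\Sigma z$, with $\Sigma={\rm diag}(1,1,-2)$.

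If a Clebsch field were close to this field in $C^1$, then $|\nabla g\times\nabla H-\Sigma z|<|z|/2$ on the sphere $\partial B$. There $\nabla g\ne0$, and $e=\nabla g/|\nabla g|$ satisfies
\[
|z\cdot\Sigma e|=|e\cdot\Sigma z|<|z|/2,\qquad |\Sigma e|\ge1 .
\]
The tangential part of $\Sigma e$ would be a continuous tangent field on the sphere with no zero, which is impossible. \qed

\section*{Appendix D: The Perturbation Coefficients}

On the manifold (M2) we have
\begin{equation}
\Phi_cY+X\cdot\nabla_z\Phi=-\Phi+I+cK\Phi^2,\qquad \|\Phi\|^2=\cN\,(2/c-\beta).
\label{inv}
\end{equation}

\subsection*{D.1 The First Order}

Let $\alpha=0$, $c=1/h$ and $\beta=2h-h^2$, with $h$ near $1$. The stationary states $h\phi_z$ lie on the manifold, so $\Phi=h\phi_z$ and $X=0$, $Y=0$. The tangent space is spanned by $\phi_z$ and the $\partial_i\phi_z$. In the direction $\phi_z$, the position is constant and the gain has derivative $-1/h$. Hence $\Phi_c=-h\phi_z$, $G=h^3g_0\,{\rm Id}$ and $G_0=0$.

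Let $\partial$ be the derivative, at fixed $(c,z)$, along a variation of the parameters with $\partial I=S$. From (\ref{inv}),
\[
-h\phi_z\,\partial Y+h\,\partial X\cdot\nabla_z\phi_z=-(1-L_z)\,\partial\Phi+S,\qquad
\ip{\phi_z}{\partial\Phi}=-\frac{\cN}{2h}\,\partial\beta .
\]
Projecting on $\psi_z$ and on $\nabla_z\phi_z^2$ gives
\[
h\cN\,\partial Y=\frac{\cN}{2h}\,\partial\beta+W_S(z),\qquad 2g_0h\,\partial X=\nabla V_S(z).
\]
Together with (\ref{red}), this proves (\ref{first}).

\subsection*{D.2 The Action of the Gain on the Position}

Take $\vq=\vq(\epsilon)$, and evaluate everything at $c=\bar c$, $z=0$. Put $u=\Phi$ and $\xi=\Phi_{z_i}$. Since $\Gamma=0$, equation (\ref{red}) shows that $X$, $Y$ and their first $z$-derivatives vanish. Then (\ref{inv}) and its $z_i$-derivative give
\begin{equation}
u=I+cKu^2,\qquad \xi=2cK(u\xi).
\label{stat}
\end{equation}
By the symmetry of $K$, the second equation implies
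\begin{equation}
2c\,\ip{u\xi}{KF}=\ip{\xi}{F}\qquad\hbox{for all }F\in L^2.
\label{swap}
\end{equation}
Differentiate $P_{z_i}=\int\Phi\,\Phi_{z_i}(-\Phi+I+cK\Phi^2)$ with respect to $c$. The factor in parentheses vanishes at our point, so
\[
b_i=\ip{u\xi}{-\Phi_c+2cK(u\Phi_c)+Ku^2}=\ip{u\xi}{Ku^2},
\]
where the first two terms cancel by (\ref{swap}). Now (\ref{swap}) gives $2cb_i=\int u^2\xi$, and (\ref{stat}) gives $cb_i=\int u\xi(u-I)$. Subtracting, we find $cb_i=\ip{u\xi}{I}$.

Write $cu=\phi+\Delta$. The first equation of (\ref{stat}) becomes $cI=\Delta-K(2\phi\Delta+\Delta^2)$. Using (\ref{swap}) once more, we arrive at the exact formula
\[
c^3b_i=\ip{cu\,\xi}{cI}
=\int(\phi+\Delta)\,\xi\Delta-\frac12\int\xi\,(2\phi\Delta+\Delta^2)
=\frac12\int\xi\,\Delta^2 .
\]
We have $\Delta=O(\epsilon)$ in $E$, and $\Pi\Delta=0$ by (\ref{pos}). Hence
\[
\Delta=R(1-L)\Delta=R(cI+K\Delta^2)=\epsilon RS^*+O(\epsilon^2)
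\]
in $L^2$. Also $c=1+O(\epsilon)$, and $\xi=x_i\phi/2+O(\epsilon)$ in $E$. This yields $b=\epsilon^2Q(S^*)/4+O(\epsilon^3)$.

\section*{Appendix E: The Choice of the Gaussian Stimuli}

We prove Lemma~\ref{sites}. Define the continuous linear map
\[
\Lambda S=\big(\partial^nV_S(0),\ \partial^nW_S(0)\big)_{1\le|n|\le3},\qquad S\in L^2 .
\]

First, the nonnegative combinations of the vectors $\Lambda\phi_s$, $s\in\RR^d$, fill the whole target space. Otherwise this convex cone would lie in a half-space, and some $\lambda\ne0$ would satisfy $\lambda\cdot\Lambda\phi_s\ge0$ for all $s$. We can write
\[
\lambda\cdot\Lambda\phi_s=\big(\phi*(\mu*\phi^2+\nu*\psi)\big)(s),
\]
where $\mu$ and $\nu$ are combinations of derivatives of the Dirac mass, of orders one to three, and are not both zero. This function of $s$ has integral zero. Being nonnegative, it vanishes identically. The Fourier transform of $\phi$ has no zeros, so $\mu*\phi^2+\nu*\psi=0$, contrary to (\ref{indep}).

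Second, $Q$ does not vanish identically on $\ker\Lambda$. By Appendix~A, $R$ is a Fredholm operator on $L^2$, so $R(\ker\Lambda)$ has finite codimension. It therefore contains a nonzero function supported in $\{x_1>0\}$. For a corresponding $S\in\ker\Lambda$, the first component of $Q(S)$ is positive. The finite combinations of the $\phi_s$ are dense in $L^2$. Because $\ker\Lambda$ is closed and has finite codimension, those that lie in $\ker\Lambda$ are dense in it. Since $Q$ is continuous, there is a finite combination $S_1$, with coefficients of either sign, such that $\Lambda S_1=0$ and $Q(S_1)\ne0$.

Third, we make the coefficients positive. Take a finite set of sites that includes those of $S_1$ and is large enough for the vectors $\Lambda\phi_s$ to span the target space. Sum the Gaussians at these sites. By the first step, we can add a positive combination of Gaussians to obtain a sum $S_2$ with $\Lambda S_2=0$. Let the $s_j$ be all the sites of $S_2$; its coefficient at each of them is positive. The polynomial $t\mapsto Q(S_2+tS_1)$ has the nonzero leading coefficient $Q(S_1)$. So for some small $t$, the sum $S_3=S_2+tS_1$ has positive coefficients, $\Lambda S_3=0$ and $Q_3:=Q(S_3)\ne0$.

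Finally, choose $S_4$ in the span of the $\phi_{s_j}$ such that the entries of $\Lambda S_4$ of orders one and two vanish, while $V_{S_4}'''(0)\ne0$ if $d=1$, and $D^3V_{S_4}(0)[Q_3,Q_3,Q_3^\perp]\ne0$ if $d=2$. Put $S^*=S_3+t'S_4$. Then $D^3V_{S^*}(0)=t'D^3V_{S_4}(0)$, and $Q(S^*)\to Q_3$ as $t'\to0$. For small $t'\ne0$, the sum $S^*$ has all the required properties. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Amari, S. (1977). Dynamics of pattern formation in lateral-inhibition type neural fields. \emph{Biological Cybernetics} 27, 77--87.
\item Bates, P. W., K. Lu and C. Zeng (1998). Existence and persistence of invariant manifolds for semiflows in Banach space. \emph{Memoirs of the AMS} 135, no.\ 645.
\item Ben-Yishai, R., R. Lev Bar-Or and H. Sompolinsky (1995). Theory of orientation tuning in visual cortex. \emph{PNAS} 92, 3844--3848.
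\item Capi\'nski, M. J., D. Turaev and P. Zgliczy\'nski (2018). Computer assisted proof of the existence of the Lorenz attractor in the Shimizu--Morioka system. \emph{Nonlinearity} 31, 5410--5440. arXiv:1711.10404.
\item Cohen, M. A. and S. Grossberg (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. \emph{IEEE Transactions on Systems, Man, and Cybernetics} 13, 815--826.
\item Dipierro, S., O. Savin and E. Valdinoci (2017). All functions are locally $s$-harmonic up to a small error. \emph{Journal of the European Mathematical Society} 19, 957--966.
\item Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. \emph{Journal of Differential Equations} 31, 53--98.
\item Fiedler, B. and P. Pol\'a\v{c}ik (1990). Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. \emph{Proceedings of the Royal Society of Edinburgh A} 115, 167--192.
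\item Folias, S. E. and P. C. Bressloff (2004). Breathing pulses in an excitatory neural network. \emph{SIAM Journal on Applied Dynamical Systems} 3, 378--407.
\item Fung, C. C. A., K. Y. M. Wong and S. Wu (2010). A moving bump in a continuous manifold: a comprehensive study of the tracking dynamics of continuous attractor neural networks. \emph{Neural Computation} 22, 752--792. arXiv:0808.2341.
\item Graham, C. R. and F. S. Henyey (2000). Clebsch representation near points where the vorticity vanishes. \emph{Physics of Fluids} 12, 744--746.
\item Guckenheimer, J. and P. Holmes (1983). \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer.
\item Henry, D. (1981). \emph{Geometric Theory of Semilinear Parabolic Equations}. Lecture Notes in Mathematics 840. Springer.
\item Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. \emph{PNAS} 81, 3088--3092.
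\item Nash, J. (1954). $C^1$ isometric imbeddings. \emph{Annals of Mathematics} 60, 383--396.
\item Park, Y. and G. B. Ermentrout (2018). Scalar reduction of a neural field model with spike frequency adaptation. \emph{SIAM Journal on Applied Dynamical Systems} 17, 931--981.
\item Rawat, S., D. J. Heeger and S. Martiniani (2024). Unconditional stability of a recurrent neural circuit implementing divisive normalization. arXiv:2409.18946.
\item Shilnikov, A. L., L. P. Shilnikov and D. V. Turaev (1993). Normal forms and Lorenz attractors. \emph{International Journal of Bifurcation and Chaos} 3, 1123--1139.
\item Titchmarsh, E. C. (1939). \emph{The Theory of Functions}, 2nd ed. Oxford University Press.
\item Wang, H., K. Lam, C. C. A. Fung, K. Y. M. Wong and S. Wu (2015). Rich spectrum of neural field dynamics in the presence of short-term synaptic depression. \emph{Physical Review E} 92, 032908. arXiv:1502.03662.
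\item Wu, S., K. Hamaguchi and S. Amari (2008). Dynamics and computation of continuous attractors. \emph{Neural Computation} 20, 994--1025.
\item Zhang, K. (1996). Representation of spatial orientation by the intrinsic dynamics of the head-direction cell ensemble: a theory. \emph{Journal of Neuroscience} 16, 2112--2126.
\end{list}

\end{document}
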